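# Weight-Oblivious Algorithms for the Loop Cutset Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random guesses are needed to find a minimum weight loop cutset of size $k$, when each guess is made without seeing the weights and is then completed greedily. The answer is $(2+\sqrt5)^{k-o(k)}$. The same expression gives the largest number of loop cutsets of size $k$ that no exchange of one vertex can improve. It also gives the number of matroids needed to cover all minimal loop cutsets of size $k$. The upper bounds come from a simple random algorithm, and the lower bounds are unconditional. We also show that the minimal feedback vertex sets of size at most $k$ can be covered by $O(5.61^k)$ Cartesian products. The best previous bound had base 13.

## 1 Introduction

The cost of inference by conditioning depends on the graph of a Bayesian network and on the domain sizes of its variables. The graph decides which sets are loop cutsets, and the domain sizes give them weights. Choosing the lightest cutset reduces to finding a minimum weight *feedback vertex set* (FVS), that is, a set of vertices meeting every cycle of an undirected graph [BGNR94].

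The algorithm SINGLEWGUESSI of Becker, Bar-Yehuda and Geiger [BBG99] makes remarkably little use of the weights. It picks vertices with probabilities that depend only on degrees. Weights enter only when a vertex of degree 2 is dropped in favor of a neighbor that is no heavier. Nevertheless, it finds an optimum of size $k$ with probability $2^{-O(k)}$.

We ask for the limit of this approach. How many candidates can survive all exchanges of a vertex for a lighter one? What is the best success probability if all guessing is done on the bare graph, and the weights are compared only afterwards? For feedback *edge* sets one candidate survives and no guessing is needed, because the minimal solutions form a matroid. So we are also asking how far feedback vertex sets are from forming a matroid.

These questions turn out to be governed by one constant,
$$\lambda=2+\sqrt5=4.236\ldots$$
Our algorithm, GUESSSET, succeeds with probability at least $\lambda^{-k}$, and no algorithm of its kind achieves a smaller base. Even exchanges of any bounded number of vertices can leave $(4-\varepsilon)^k$ candidates. In comparison, the probability stated in [BBG99] is $6^{-k}$, and we show that the base for that algorithm is in fact at least 8.

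The closest structural results are the compact lists of Guo et al. [GGHNW06], whose size was reduced to $O^*(23.1^k)$ in [MPRSS12], and the more permissive product lists of Saito and Tamura [ST26], which they construct deterministically in time $O^*(13^k)$. Here $O^*$ hides polynomial factors. Our randomized construction of product lists lowers the base from 13 to $2+\sqrt{13}<5.61$, in both size and time. We also show that the base cannot be less than $\lambda$.

Finding a single optimum by unrestricted means is a different task. Known bounds include $O^*(5^k)$ [CFLLV08] and $O^*(3.619^k)$ [AKLS16] with weights, $O^*(2.7^k)$ without weights [LN20], and a conditional bound subexponential in the number of vertices [WW26]. We claim no improvement for that task.

Several of our tools are borrowed. Random deletion comes from [BBG99], and sampling by degree minus a constant from [LN20]. The drop in cycle rank is a standard tool in approximating FVS [CGHW98]. Guessing part of a solution and solving the rest exactly is the scheme of [FGLS16], and the branching algorithms of [KP14, AKLS16] finish with matroid parity. The minimum size of a FVS in a random cubic graph was determined in [BWZ02].

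Section 2 gives the definitions and the main theorem. Section 3 presents three random algorithms and their analysis. Section 4 proves the lower bounds.

## 2 Background: Cutsets, exchanges and matroids

Graphs may have parallel edges and self-loops, and a self-loop adds 2 to the degree. A *linkpoint* has degree 2 and a *branchpoint* has degree at least 3. The *core* of a graph is what remains after repeatedly deleting vertices of degree at most 1. We write $S+v$ and $S-v$ for adding and removing a vertex. Weights are positive, and *minimal* refers to inclusion.

Let $w$ give distinct weights to the vertices of $G$. A minimal FVS $F$ is *locally minimum* if $F-v+u$ is not a FVS for any $v\in F$ and $u\notin F$ with $w(u)<w(v)$.

A *matroid of FVSs* is a family of FVSs of $G$ that are the bases of a matroid. Among families of sets of equal size, matroids are exactly those in which the order of the weights always determines a lightest member [Ga68]. The greedy algorithm finds that member.

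An *oblivious sampler* receives $G$ and $k$, but no weights, and either fails or outputs a random matroid of FVSs. Its running time is unrestricted. It *succeeds* for $w$ if the matroid contains a minimum weight FVS of $(G,w)$. We study three quantities.

- $L(k)$ is the largest number of locally minimum FVSs of size $k$ in a weighted graph.
- $M(k)$ is the least number of matroids of FVSs that suffice, in every graph, to cover all minimal FVSs of size $k$.
- $p(k)$ is the best success probability that an oblivious sampler can guarantee over all $(G,w)$ having a minimum weight FVS of size $k$.

**Theorem 1** *For every $k$,*
$$L(k)\le M(k)\le\lambda^k\qquad\text{and}\qquad L(k)\le 1/p(k)\le\lambda^k .$$
*Moreover, $L(k)=\lambda^{k-o(k)}$.*

Two of these inequalities are easy. With distinct weights, a matroid has only one base that no single exchange improves. So a matroid of FVSs contains at most one locally minimum FVS, and $L(k)\le M(k)$.

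Next, a minimal FVS $F$ of size $k$ is the unique optimum when its vertices weigh 1 and all others weigh $k+1$. A sampler with guarantee $p$ must therefore cover each such $F$ with probability at least $p$. For the locally minimum sets of one weighting these events are disjoint, so $L(k)\le1/p(k)$. The remaining claims follow from Theorems 2 and 8.

The theorem carries over to loop cutsets. A loop cutset of a Bayesian network contains, for each cycle of the underlying graph, a vertex of that cycle at which the two cycle edges do not both point inward. The splitting construction of [BGNR94] identifies loop cutsets with the FVSs of an undirected graph that avoid certain forbidden vertices. Those vertices can be given large weights, and the bases of a matroid that avoid them, if there are any, again form a matroid. This transfers the upper bounds.

Conversely, given a graph without self-loops, introduce a variable for each vertex, and for each edge introduce a common child of its two ends. The minimal loop cutsets of this network are the minimal FVSs of the graph. This transfers the lower bounds.

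## 3 Oblivious algorithms

We first show by an example that the base 6 in [BBG99, Theorem 3(a)] needs correction. Take a path with $q\ge5$ vertices. Join a new vertex $a$ once to each inner vertex and twice to each end. Give these $q+1$ vertices weight 2, and subdivide each of the $2q+1$ edges by a linkpoint of weight 1.

No reduction of [BBG99] applies to this graph. Its cycle rank is $q+1$, and deleting a vertex other than $a$ lowers the rank by at most the weight of that vertex. So $\{a\}$ is the unique optimum. The degree of $a$ is $q+2$ and the degree sum is $8q+4$. On $k$ disjoint copies, SINGLEWGUESSI therefore succeeds with probability at most
$$\left(\frac{q+2}{8q+4}\right)^k .$$
The ratio is below $1/6$ and tends to $1/8$. The proof of Lemma 4 in [BBG99] overlooks linkpoints that lie between the FVS and a branchpoint outside it.

### 3.1 The basic algorithm

For $S\subseteq V$, let $Z_S$ be the cycle space of $G-S$ over $GF(2)$, and let $\rho(S)=\dim Z_S$ be the cycle rank. Thus $S$ is a FVS exactly when $\rho(S)=0$. The *gain* of a vertex $v\notin S$ is
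$$\delta_S(v)=\rho(S)-\rho(S+v).$$
Call $S$ *firm* if $\delta_{S-v}(v)\ge2$ for all $v\in S$. Let $\mathcal M_S$ be the family of FVSs $S\cup B$ in which $B$ consists of exactly $\rho(S)$ vertices $u\notin S$, each with $\delta_S(u)=1$.

The algorithm guesses only vertices of gain at least 2 and leaves the others to the greedy step. A clock decides when to stop.

**ALGORITHM GuessSet$(G,y)$**

**Input:** *A graph $G$ and a number $0<y<1$.*
**Output:** *A set of vertices $S$.*

Set $S\leftarrow\emptyset$ and $t\leftarrow\frac12\ln(1/y)$. **Repeat:**

1. Let $a(v)=\max(\delta_S(v)-1,0)$ for $v\notin S$, and let $A=\sum_v a(v)$.
2. **If** $A=0$ **then Return** $S$.
3. Subtract from $t$ an exponential random variable of mean $1/A$.
4. **If** $t<0$ **then Return** $S$.
5. Pick $v$ with probability $a(v)/A$ and add it to $S$.

**Theorem 2** *Let $G$ be a graph.*

*a) For every minimal FVS $F$, the output $S$ of* GUESSSET$(G,1/\lambda)$ *satisfies $F\in\mathcal M_S$ with probability at least $\lambda^{-|F|}$.*

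*b) At most $\lambda^k$ firm sets $S$ have $|S|+\rho(S)\le k$. Their nonempty families $\mathcal M_S$ are matroids of FVSs, and together they cover all minimal FVSs of size at most $k$.*

The proof uses three lemmas.

**Lemma 3** *a) If $S\subseteq T$ and $v\notin T$, then $\delta_S(v)\ge\delta_T(v)$.*

*b) $\sum_{v\notin S}\max(\delta_S(v)-1,0)\le2\rho(S)$.*

**Proof.** Restrict the elements of $Z_S$ to the edges at $v$. The kernel of this map is $Z_{S+v}$, so its image has dimension $\delta_S(v)$. Since $Z_T\subseteq Z_S$, part (a) follows.

Let $(V',E')$ be the core of $G-S$. It has cycle space $Z_S$, and vertices outside it have gain 0. An element of $Z_S$ uses an even number of the $d(v)$ edge ends at a core vertex $v$, so $\delta_S(v)\le d(v)-1$. Hence the sum in (b) is at most
$$\sum_{v\in V'}(d(v)-2)=2(|E'|-|V'|)\le2\rho(S).\qquad\square$$

**Lemma 4** *Each nonempty $\mathcal M_S$ is a matroid of FVSs. Every minimal FVS belongs to $\mathcal M_S$ for some firm $S$.*

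**Proof.** For each $u$ with $\delta_S(u)=1$, fix an edge $e_u$ at $u$ that lies on a cycle of $G-S$. Let $f_u$ be the linear functional on $Z_S$ that reads the coordinate $e_u$. It is nonzero and vanishes on the hyperplane $Z_{S+u}$, so that hyperplane is its kernel. Hence $S\cup B\in\mathcal M_S$ exactly when $(f_u)_{u\in B}$ is a basis of the dual of $Z_S$. This proves the first claim.

Given a minimal FVS $F$, choose $S\subseteq F$ minimizing $\rho(S)+\frac32|S|$. Removing a vertex does not lower this value, and gains are integers, so $S$ is firm. Adding a vertex does not lower it either, so each $u\in F\setminus S$ has $\delta_S(u)\le1$.

For $S\subseteq T\subseteq F-u$, Lemma 3(a) and the minimality of $F$ now give
$$1\ge\delta_S(u)\ge\delta_T(u)\ge\delta_{F-u}(u)\ge1.$$
Adding the vertices of $F\setminus S$ one at a time thus lowers $\rho$ by exactly 1 at each step. So $|F\setminus S|=\rho(S)$ and $F\in\mathcal M_S$. $\square$

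**Lemma 5** GUESSSET$(G,y)$ *outputs any given firm set $S$ with probability at least*
$$y^{\rho(S)}\left(\frac{1-y^2}{4}\right)^{|S|}.$$

**Proof.** Write $\rho=\rho(S)$ and
$$g_i(t)=e^{-2\rho t}\left(\frac{1-e^{-4t}}4\right)^i .$$
For $P\subseteq S$, let $q_P(t)$ be the probability of output $S$ when the current set is $P$ and the clock shows $t$. Let $A$ be the sum computed in Step 1 for $P$. We prove $q_P(t)\ge g_i(t)$ by induction on $i=|S\setminus P|$.

For $i=0$, Lemma 3(b) gives $q_S(t)=e^{-At}\ge e^{-2\rho t}$.

For $i\ge1$, put $\alpha=\sum_{v\in S\setminus P}(\delta_P(v)-1)$. Firmness and Lemma 3(a) give $\alpha\ge i$ and $\rho(P)\le\rho+\alpha+i$. By Lemma 3(b),
$$A\le2\rho+2\alpha+2i.$$
Conditioning on the next pick and using induction, we get
$$q_P(t)\ge\alpha\int_0^te^{-A(t-s)}g_{i-1}(s)\,ds.\tag{1}$$
On the other hand, $g_i'=-(2\rho+4i)g_i+i\,g_{i-1}$ and $2g_i\le g_{i-1}$. Therefore
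$$g_i'+Ag_i\le2(\alpha-i)g_i+i\,g_{i-1}\le\alpha\,g_{i-1}.$$
Multiply by $e^{-A(t-s)}$ and integrate over $0\le s\le t$. Since $g_i(0)=0$, the right side of (1) is at least $g_i(t)$. The lemma is the case $P=\emptyset$, $e^{-2t}=y$. $\square$

We can now prove Theorem 2. The number $y=1/\lambda=\sqrt5-2$ satisfies $(1-y^2)/4=y$. So each firm $S$ is output with probability at least $\lambda^{-|S|-\rho(S)}$. The members of $\mathcal M_S$ have size $|S|+\rho(S)$, and Lemma 4 gives (a). Distinct outputs are disjoint events, so
$$\sum_{S\text{ firm}}\lambda^{-|S|-\rho(S)}\le1 .$$
Together with Lemma 4, this gives (b). $\square$

### 3.2 The product algorithm

A *$k$-product representation* is a family of at most $k$ disjoint nonempty vertex sets such that every *transversal*, meaning a choice of one vertex from each set, is a FVS. A *$k$-product list* is a collection of such representations whose transversals include every minimal FVS of size at most $k$. Saito and Tamura [ST26] use these lists to solve connected, conflict-free, diverse and other variants of the FVS problem.

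Let $\mu=2+\sqrt{13}$. We use the functionals $f_u$ from Lemma 4.

**ALGORITHM GuessProduct$(G)$**

**Input:** *A graph $G$.*
**Output:** *A product representation $\mathcal C$, or "Fail".*

1. Set $S\leftarrow$ GUESSSET$(G,3/\mu)$, $\mathcal C\leftarrow\{\{v\}:v\in S\}$ and $Z\leftarrow Z_S$.
2. **If** $Z=0$ **then Return** $\mathcal C$.
3. Group the vertices $u$ with $\delta_S(u)=1$ and $f_u|_Z\ne0$ according to $f_u|_Z$. **If** there are none **then Return** "Fail".
4. Add a uniformly random group to $\mathcal C$, replace $Z$ by the kernel of the group's functional, and go to Step 2.

**Theorem 6** *Every graph has a $k$-product list with at most $\lceil(4k+1)\mu^k\rceil$ members. That many calls to* GUESSPRODUCT *find one with probability at least $1/2$, after outputs with more than $k$ sets are discarded. Some graphs require $\lambda^{k-o(k)}$ members.*

**Proof.** The functional of a chosen group vanishes on all later spaces $Z$, so the groups are disjoint. The functionals of a transversal have common kernel 0, so every transversal is a FVS.

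On the cycle space of a graph of cycle rank $r$, the edges define at most $3r$ distinct nonzero functionals. To see this, pass to the core and bypass linkpoints, whose two edges define the same functional. Each component becomes a single self-loop or has minimum degree 3. In the second case it satisfies $|E|\le3(|E|-|V|)$.

The space $Z$ is always the cycle space of $G-S$ with some edges $e_u$ removed. So Step 3 forms at most $3\dim Z$ groups.

Let $F=S\cup B\in\mathcal M_S$ with $S$ firm, and suppose that Step 1 returns $S$. As long as every chosen group has met $B$, the unused vertices of $B$ give a basis of the dual of $Z$. They therefore lie in $\dim Z$ different groups, and the next choice meets $B$ with probability at least $1/3$. For $y=3/\mu$ we have $(1-y^2)/4=1/\mu$. By Lemma 5, the event that Step 1 returns $S$ and all chosen groups meet $B$ has probability at least
$$(3/\mu)^{|B|}\,\mu^{-|S|}\,3^{-|B|}=\mu^{-|F|}.$$
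In this event $F$ is a transversal of the output.

The event depends only on $S$ and on the set $\{f_u:u\in B\}$. For $|F|\le k$ there are at most $\lambda^k2^{3k}\le e^{4k}$ such pairs, by Theorem 2(b). Each is missed by all calls with probability at most $e^{-4k-1}$, and a union bound completes the construction.

Finally, the transversals of a representation are the bases of a partition matroid. So the lower bound follows from Theorem 1. $\square$

### 3.3 The practical algorithm

The clock serves to select a single matroid. When the aim is only to find a light FVS, one can drop the clock and complete every set that is visited.

**ALGORITHM GuessAndComplete$(G,w,k,c)$**

**Input:** *A connected weighted graph with $m\ge2$ edges, an integer $k\ge1$ and a number $c\ge1$.*
**Output:** *The lightest FVS of size at most $k$ recorded below, or "Fail" if there is none.*

**Repeat** $\lceil c\lambda^k\rceil$ times, starting from $S=\emptyset$:

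1. Record a lightest member of $\mathcal M_S$, if this family is nonempty.
2. **If** $|S|<k$ and some vertex has gain at least 2, add to $S$ a vertex picked with probability proportional to $\max(\delta_S(v)-1,0)$, and go to Step 1.

**Theorem 7** GUESSANDCOMPLETE *takes $O(c\lambda^kkm\log m)$ steps. If $G$ has a FVS of size at most $k$, it outputs a lightest such set with probability at least $1-e^{-c}$.*

**Proof.** A lightest FVS of size at most $k$ is minimal, so it lies in $\mathcal M_S$ for a firm $S$. A round makes the same picks as GUESSSET, so it visits $S$ with probability at least $\lambda^{-k}$. This gives the probability bound.

The gain of $v$ is the sum, over the blocks of $G-S$ that have an edge at $v$, of the degree of $v$ in the block minus one. Here a self-loop counts as a block. So all gains are found in linear time.

For Step 1, give each edge $e$ of $G-S$ the weight of the lightest $u$ with $e_u=e$, or $\infty$ if there is no such $u$. Compute a maximum weight spanning forest. If all omitted edges have finite weight, their vertices complete $S$ to a lightest member of $\mathcal M_S$. Otherwise $\mathcal M_S$ is empty. $\square$

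## 4 Lower bounds

We use the pairing model [Bo80]. Each vertex receives a prescribed number of labeled half-edges, and all half-edges are paired uniformly at random.

### 4.1 Exchanges of one vertex

**Theorem 8** $\lim_{k\to\infty}L(k)^{1/k}=\lambda$.

The proof has two parts. A random cubic graph has nearly as many firm sets as Theorem 2 allows. Adding one heavy vertex then makes enough of their greedy completions locally minimum.

Let $H$ be a random pairing on $n=4N$ vertices of degree 3. Call $S\subseteq V(H)$ *good* if no edge has both ends in $S$ and $H-S$ is connected.

**Lemma 9** *For $0\le j<N$, the expected number $\gamma(n,j)$ of good sets of size $j$ is at least $\frac12N^{-6}\,4^j\binom Nj$.*

**Proof.** A disconnected $H$ has a component with an even number $s\le n/2$ of vertices. So $H$ is disconnected with probability at most
$$\sum_s\binom ns\binom{3n/2}{3s/2}\Big/\binom{3n}{3s}\le\sum_s\binom{n/2}{s/2}^{-1}\le\frac12 ,$$
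where the first inequality follows from Vandermonde's identity. Hence $\gamma(n,0)\ge1/2$.

For $j\ge1$, fix a set $S$ of size $j$ and a vertex $v\in S$. Choose distinct vertices $a,b,c\notin S$, and a pairing on the $n-4$ vertices other than $v,a,b,c$ for which $S-v$ is good. Insert $a$, $b$ and $c$ in turn, each subdividing an existing edge. Each insertion has 6 assignments of half-edges, so the insertions can be made in
$$27(3n-12)(3n-10)(3n-8)$$
ways. Finally, join the free half-edges of $a,b,c$ to the first, second and third half-edge of $v$.

Every edge of the smaller graph has an end outside $S$, so $S$ is good in the result. Deleting $v$ and bypassing $c,b,a$ recovers all the choices, so no pairing is counted twice. There are $(3n-1)!!$ pairings in total, and
$$\binom nj(n-j)(n-j-1)(n-j-2)=\frac{n(n-1)(n-2)(n-3)}j\binom{n-4}{j-1}.$$
Consequently,
$$\frac{\gamma(n,j)}{\gamma(n-4,j-1)}\ge\frac nj\cdot\frac{(3n-3)(3n-6)(3n-9)(3n-12)(3n-10)(3n-8)}{\prod_{i=0}^5(3n-1-2i)}\ge\frac nj\left(\frac{n-4}n\right)^6 .$$
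Applying this $j$ times gives $\gamma(n,j)\ge\frac12\,4^j\binom Nj\left(\frac{n-4j}n\right)^6$, and $n-4j\ge4$. $\square$

Put $h=\lceil\frac14\log_2n\rceil$ and $\varepsilon=h^{-1/2}$. Let $R$ contain each vertex of $H$ independently with probability $\varepsilon$. Build $G$ by subdividing every edge of $H$ with a linkpoint and joining a new vertex $z$ to all of $R$.

Only the order of the weights matters. The subdividing linkpoints are lightest, the vertices of $H$ come next, and $z$ is heaviest. Within each of the first two groups the order is uniformly random and independent of everything else.

For a good set $S$, give each edge of $H-S$ the weight of its linkpoint. Add $z$ and its edges to $R\setminus S$, making these edges the heaviest. Let $T$ be the maximum weight spanning forest of the resulting graph. Let $F_S$ consist of $S$ and the linkpoints of the edges of $H-S$ outside $T$.

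All edges at $z$ belong to $T$, so $F_S$ is a FVS of $G$. If $|S|=j$, then $H-S$ has cycle rank $n/2-2j+1$, and hence
$$n/2-j\le|F_S|\le n/2-j+1+|R|.\tag{2}$$

**Lemma 10** *Let $y=1/\lambda$, and fix a set $S$ of size $j$ with $1\le j<N$. Conditioned on $S$ being good,*
$$E\left[\,y^{|F_S|}\cdot\mathbf 1\{F_S\text{ is locally minimum}\}\right]\ge y^{n/2-j}\,2^{-o(n)}.$$

**Proof.** Restoring a linkpoint of $F_S$ to the forest $G-F_S$ creates exactly one cycle. The linkpoint is the lightest vertex on this cycle, by the choice of $T$. So it can be neither dropped nor exchanged for a lighter vertex.

Now consider $v\in S$. The linkpoints on its three edges of $H$ are distinct leaves of one tree of $G-F_S$. Let $m(v)$ be their median, the vertex common to the three paths between them. It has degree at least 3, so it is $z$ or a vertex of $H-S$. Restoring $v$ creates three internally disjoint paths from $v$ to $m(v)$. So $v$ cannot be dropped, and only $m(v)$ could replace it. Thus $F_S$ is locally minimum whenever every $v\in S$ is lighter than $m(v)$.

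Let $b$ count the vertices $v\in S$ with $m(v)\ne z$. Fix everything except the order on $V(H)$, which affects neither $F_S$ nor the medians. If $u\ne z$ is the median of $b_u$ vertices, it is heavier than all of them with probability $1/(b_u+1)\ge2^{-b_u}$. These events concern disjoint sets of vertices and are independent. So $F_S$ is locally minimum with probability at least $2^{-b}$.

It remains to bound $E[b]$. From a vertex $u=u_1$ of $H-S$, grow a sequence $u_1,\dots,u_h$ by always following the heaviest edge of $H-S$ that leaves the vertices reached so far. This sequence is independent of $R$. Call $u$ *slow* if the sequence misses $R$, which has probability $(1-\varepsilon)^h$.

Until the sequence meets $R$, each edge followed is the heaviest edge of a cut even after $z$ is added, so it belongs to $T$. A vertex that is not slow is therefore joined in $T-z$ to a vertex of $R$ by a path shorter than $h$. Each component of $T-z$ contains at most one vertex of $R$.

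If $m(v)\ne z$, two of the three edges of $H$ at $v$ end in the same component of $T-z$. So either one of the three ends is slow, or two of them are within distance $2h$ in $H-S$.

Given $H-S$, its $3j$ free half-edges are paired with the half-edges of $S$ by a uniformly random bijection. A ball of radius $2h$ contains at most $9\cdot4^h$ half-edges. Therefore
$$E[b]\le j\left(3(1-\varepsilon)^h+\frac{27\cdot4^h}{3j-1}\right)=o(n).$$
By (2) and Jensen's inequality, the expectation in the lemma is at least $y^{n/2-j+1+\varepsilon n}\,2^{-E[b]}$, as required. $\square$

We can now prove Theorem 8. Let $W$ be the sum of $y^{|F_S|}$ over the good sets $S$ of size $j$ for which $F_S$ is locally minimum. Distinct sets $S$ give distinct sets $F_S$. By Lemmas 9 and 10,
$$E[W]\ge2^{-o(n)}\binom Nj(4y)^j(y^2)^{N-j}.$$
Since $4y+y^2=1$, the expression after the factor $2^{-o(n)}$ is a binomial probability. Let $j$ be its mode. The probability is then at least $1/(N+1)$, and $1\le j<N$ for large $N$.

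So some weighted graph has $W\ge2^{-o(n)}$. By (2), the sizes that occur lie between $n/4$ and $2n$. One such size $k$ therefore has $L(k)\ge\lambda^k2^{-o(k)}$. Together with $L(k)\le\lambda^k$, this shows that $\limsup L(k)^{1/k}=\lambda$.

An exchange in a minimal FVS must stay within one component, so disjoint unions give $L(k+k')\ge L(k)L(k')$. Also $L(k)\ge1$. By Fekete's lemma the limit exists. This proves Theorem 8 and completes the proof of Theorem 1. $\square$

### 4.2 Larger exchanges

Call a FVS $F$ *$t$-locally minimum* if every other FVS $F'$ with $|F\setminus F'|\le t$ is heavier. Such exchanges use the values of the weights as well as their order. They still cannot lower the base below 4.

**Theorem 11** *For every $t\ge1$ and $0<c<4$, there are infinitely many $k$ for which some weighted graph has at least $c^k$ FVSs of size $k$ that are $t$-locally minimum.*

**Proof.** Fix an integer $s$, and let $d$ grow through multiples of 3. Put $k=d(s+1)/3$ and $n=ds+k$. Let $G$ be a random pairing with $n$ vertices of degree 3 and one vertex $z$ of degree $d$. Give $z$ weight $3n$, and give the other vertices independent uniform weights in $(1,1+1/n)$.

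Call a set $F$ of $k$ vertices *perfect* if $G-F$ is a tree with $d$ branches at $z$, each having $s$ vertices. Each branch then has $s+1$ spare half-edges, and these are paired with the $3k$ half-edges of $F$.

To count perfect sets, choose a binary tree shape for each branch, the labels of its vertices, the half-edge of each vertex that points toward $z$, and the pairing with $F$. With $C_s$ the Catalan number, the expected number of perfect sets is
$$\frac{C_s^{\,d}\,(n!/k!)\,3^{ds}\,(3k)!}{(3n+d-1)!!}.$$
Put $\eta=3/(s+1)$. By Stirling's formula, the $k$-th root of this expression tends to
$$\frac{C_s^{\,\eta}\,3^{6-\eta}\,(4-\eta)^{4-\eta}}{(12-2\eta)^{6-\eta}} .$$
As $s\to\infty$, this tends to $4^3\,3^6\,4^4/12^6=4$. Fix $s$ so that it exceeds $c$. It suffices to show that a perfect $F$ is $t$-locally minimum with probability $n^{-O(1)}$.

Condition on $F$ being perfect and on the tree $G-F$. The edges between $F$ and the branches form a uniformly random bipartite pairing $J$, with degrees 3 and $s+1$. For fixed $i$, it has $O(k^{2i})$ potential cycles of length $2i$, each present with probability $O(k^{-2i})$.

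Call $v\in F$ *exposed* if it is within distance $2t$ in $J$ of a cycle of length at most $2t$. Since the degrees of $J$ are bounded, the number $b$ of exposed vertices has $E[b]=O(1)$. The exposed vertices are the $b$ lightest vertices of $G$ with probability at least $E[n^{-b}]\ge n^{-E[b]}$. We show that $F$ is $t$-locally minimum in this event.

Suppose that $F'\ne F$ is a FVS with $w(F')\le w(F)$. Put $X=F\setminus F'$ and $Y=F'\setminus F$, and suppose that $|X|\le t$. The weights force $X\ne\emptyset$, $z\notin Y$ and $|Y|\le|X|$.

The graph $K=G-(F\cap F')$ has cycle rank $2|X|$, and both $X$ and $Y$ are FVSs of $K$. Every vertex other than $z$ has gain at most 2. By Lemma 3(a), $|Y|=|X|$ and every vertex of $X\cup Y$ has gain 2 in $K$. Each of these vertices is thus a branchpoint of the core of $K$.

Let $Q$ be a component of $K-z$ that meets $X$, and suppose that $Q$ is a tree. From each core branchpoint in $Q$, follow its three paths in the core until they reach $z$ or another branchpoint. The paths that end in $Q$ form a forest, so some branchpoint has two paths to $z$. These form a cycle with only one core branchpoint other than $z$. Both $X$ and $Y$ must contain that branchpoint, which is impossible because they are disjoint.

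So every such $Q$ contains a cycle. Contracting its branches gives a connected subgraph of $J$ that contains a cycle and at most $t$ vertices of $F$. Hence all vertices of $X$ are exposed, and each is lighter than every vertex of $Y$. As $|X|=|Y|$, this contradicts $w(F')\le w(F)$. $\square$

Two questions remain open. The best base for product lists lies between $2+\sqrt5$ and $2+\sqrt{13}$. Also, Theorem 1 does not limit algorithms that learn the whole order of the weights before guessing, and we do not know their best success probability.
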